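# Decision-Theoretic Universality in Tensor Estimation: A Sharp Threshold via Generic Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free energy universality compares a tensor estimation problem with a Gaussian model through a single functional. We compare the two as statistical experiments. For tensors of order $p\ge3$ and dimension $n$, every procedure with $K$ bits of output in either model can be reproduced in the other, provided that $K\min\{K,\log n\}=o(D)$, where $D$ is an effective degree. The reproduction holds in total variation, uniformly in the parameter, at an arbitrarily small cost in signal-to-noise ratio. It therefore transfers Bayes and minimax risks for all priors and all bounded losses.

For binary hypergraphs, this condition is also necessary, at every diverging degree. When it fails, no constant sacrifice of signal-to-noise ratio restores the comparison. The main tool is a chaining bound for posterior covariances, obtained by decoupling the posterior from the noise with a finite number of replicas.

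## I. Introduction

Gaussian models are the standard surrogates for high-dimensional inference problems with discrete or non-Gaussian data. The usual justification is that the normalized free energies have the same limit. Zou and Reeves [1] proved this for tensor models, including hypergraphs of any diverging average degree.

The purpose of a surrogate is to predict what can be done with the data, and the free energy answers only part of that question. Its derivatives determine certain quadratic risks. But an error of $o(n)$ in the log-partition function can conceal the entire answer to a testing problem, and the free energy does not determine the risk under a general loss.

This paper determines how much of the Gaussian model carries over. The answer depends on the number of bits that the statistician must report.

### A. Overview of Contributions

Theorem 1 shows that any $K$-bit statistic of one model can be simulated from the other, with arbitrarily small slack in the signal-to-noise ratio (SNR). The leading error is

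$$\sqrt{K\min\{K,\log n\}/D}.$$

For a fixed smooth channel and $p\ge3$, this covers estimators of the entire parameter vector. The channel then enters their optimal risks only through its Fisher information.

The proof rests on Theorem 2, which controls a signed sum of squared posterior covariances. Its error term involves neither the entropy of the parameter space nor the total signal energy.

Theorem 3 shows that the threshold is sharp for binary hypergraphs, including the logarithm. For $p\ge 3$ and edge density at most $1/2$, it has three consequences:

- Decisions with boundedly many outcomes are universal whenever the average degree $d_n$ diverges.
- All $n$-bit decisions are universal if and only if $d_n/(n\log n)\to\infty$.
- The full Gaussian tensor can never be simulated from the hypergraph, even with the SNR reduced by an arbitrary constant factor.

### B. Related Work

Free energy universality for matrices and graphs was developed in [3]–[6], and for tensors in [1]. The closest result is the sequel [2], which derives sandwich bounds for posterior mean squared error and variance by perturbing the free energy. Those two papers of Zou and Reeves compare specified, possibly mismatched, posteriors. Here we compare the sets of all achievable procedures. Channel comparisons have also been used for recovery thresholds [7] and for tests of low coordinate degree [8].

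Deficiency is due to Le Cam [9], and its restriction to a given number of actions to Torgersen [10]. Classical equivalence theorems, such as [11], localize around a consistent estimator, which is unavailable here. Entrywise reductions between noise models appear in [12]–[14]. The Bernoulli-to-Gaussian reductions there lose logarithmic factors in the signal. Theorem 3 shows that, in our setting, every parameter-preserving reduction of the full data must lose an unbounded factor.

We use several established ideas. These are Gaussian comparison through a soft maximum [15], [16], Stein kernels and interpolation with them [17], [18], and Talagrand's ellipsoid theorem [19]. Combining empirical approximation with chaining is familiar from restricted isometry estimates [20]. The new difficulty is that our index set depends on the noise through the posterior.

## II. Problem Formulation

### A. Tensor Estimation

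Fix $p\ge2$ and write

$$N=n^p,\qquad s=n^{p-1},\qquad \tau=s^{-1/2},\qquad \Lambda=\log n .$$

As in [1], the parameter space is $\Theta_n=[-1,1]^n$, and

$$\eta_\alpha(\theta)=\tau\,\theta_{\alpha_1}\cdots\theta_{\alpha_p},\qquad \alpha\in[n]^p .$$

**Data Distribution:** Let $(P_t)_{|t|\le\tau}$ be a dominated family, possibly depending on $n$. The experiment $\mathcal E$ consists of independent observations $X_\alpha\sim P_{\eta_\alpha(\theta)}$.

**Decision Rules:** A $K$-bit rule is a randomized map from the data to a set $A$ with $|A|\le2^K$. Given a finitely supported prior $\pi$ and utilities $u_a:\Theta_n\to[0,1]$ for $a\in A$, let $V(\mathcal E)$ be the largest expected utility of a rule.

### B. Gaussian Comparison

**Comparison Data Distribution:** The experiment $\mathcal G_\lambda$ consists of independent observations $Y_\alpha\sim\mathsf N(\sqrt\lambda\,\eta_\alpha(\theta),1)$.

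**Deficiency:** For experiments $\mathcal E$ and $\mathcal F$, define

$$\Delta_K(\mathcal E,\mathcal F)=\sup_{T}\ \inf_{T'}\ \sup_{\theta\in\Theta_n}\big\|\mathrm{Law}_\theta(T')-\mathrm{Law}_\theta(T)\big\|_{\rm TV}.$$

Here $T$ is a $K$-bit rule in $\mathcal F$, and $T'$ is a rule in $\mathcal E$ with the same action set. A small value means that $\mathcal E$ can imitate every $K$-bit use of $\mathcal F$. For dominated experiments, the randomization criterion [9], [10, Ch. 6] states that

$$\Delta_K(\mathcal E,\mathcal F)=\sup_{\pi,\,u,\,|A|\le2^K}\big[V(\mathcal F)-V(\mathcal E)\big].\tag{1}$$

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $H$ dominates total variation. Unless stated otherwise, implicit constants depend only on $p$ and the fixed SNR values. All statements are for sufficiently large $n$.

## III. Main Results

**Assumption 1.** There are statistics $S_n$, numbers $b_n\ge1$ and $\delta_n\to0$, and a constant $\lambda>0$ such that the following hold.

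1.1 **Score condition.** Under $P_0$, $\mathbb ES_n=0$, $\mathbb ES_n^2\to\lambda$ and $|S_n|\le b_n$. The *effective degree* $D=s/b_n^2$ tends to infinity.

1.2 **Remainder condition.**

$$N\sup_{|t|\le\tau}H^2\big(P_t,(1+tS_n)P_0\big)\le\delta_n^2 .$$

**Theorem 1.** *Under Assumption 1, fix $0<\lambda_-<\lambda<\lambda_+$. Uniformly in $K\ge1$,*

$$\Delta_K(\mathcal E,\mathcal G_{\lambda_-})+\Delta_K(\mathcal G_{\lambda_+},\mathcal E)\lesssim\sqrt{\frac{K\min\{K,\log n\}}{D}}+\delta_n+n^{1-p/2}.$$

*If $\theta$ is restricted to $\{\pm1\}^n$, the last term can be omitted.*

The last sentence makes the theorem applicable to matrices. The proof of the main bound uses only $|\eta_\alpha|\le\tau$, so it holds for mean tensors of any rank.

Suppose the bound vanishes. Let $\mathcal R$ be the Bayes risk under any prior, or the minimax risk over any subset of $\Theta_n$, for a $[0,1]$-valued loss with at most $2^K$ actions. Then

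$$\mathcal R(\mathcal G_{\lambda_+})-o(1)\le\mathcal R(\mathcal E)\le\mathcal R(\mathcal G_{\lambda_-})+o(1).$$

Thus any limiting Gaussian risk carries over at each of its continuity points in $\lambda$. For a loss that averages over coordinates, such as the Hamming loss, the theorem can be applied to each coordinate with $K=O(1)$.

As an example, let $p\ge3$ and take a fixed channel with a nonzero score $S$ such that, for some $a>0$,

$$\big\|\sqrt{dP_t/dP_0}-1-tS/2\big\|_{L^2(P_0)}=O(t^2),\qquad \mathbb E|S|^{4+a}<\infty .$$

Truncate $S$ at $b=n^{2/(4+a)}$ and recenter it. Then $\delta_n^2\lesssim N(\tau^4+\tau^2b^{-2-a})\to0$ and $D\asymp n^{p-2+a/(4+a)}$. Theorem 1 therefore allows $K=n^{1+c}$ for some $c>0$, enough to report all of $\theta$ to superpolynomial precision. For Cauchy or logistic noise the score is bounded, and every $K=o(n^{p-1}/\log n)$ is allowed.

### A. Controlling the Remainder via Generic Chaining

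The interpolation used for Theorem 1 produces a sum $\sum_\alpha k_\alpha v_\alpha^2$. The weights $k_\alpha$ have positive mean but may be negative. The $v_\alpha$ are posterior covariances that depend on those same weights. The next result bounds the contribution of the large covariances.

Let $\pi$ be a prior with finite support $\Theta$. Under a law $\mathbb Q$, let the pairs $(\zeta_\alpha,k_\alpha)$ be i.i.d. copies of $(\zeta,k)$. Define

$$Z=\sum_\theta\pi(\theta)\prod_\alpha(1+\eta_\alpha(\theta)\zeta_\alpha),\qquad \mu(\theta)=\frac{\pi(\theta)}{Z}\prod_\alpha(1+\eta_\alpha(\theta)\zeta_\alpha),\qquad d\mathbb P=Z\,d\mathbb Q.\tag{2}$$

Let $Z_\alpha$ and $\mu_\alpha$ be defined in the same way with the factor $\alpha$ omitted, and put $\bar\eta_\alpha=\mu_\alpha(\eta_\alpha)$. For $x_0>0$, set

$$\varphi(v)=\min\big\{v^2,\tfrac43(v^2-x_0^2)_+\big\}.\tag{3}$$

This function vanishes for $|v|\le x_0$ and equals $v^2$ for $|v|\ge2x_0$.

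**Assumption 2.** For some $B\ge1$ and a constant $C_0\ge1$, the following hold under $\mathbb Q$.

2.1 **Noise condition.** $\mathbb E\zeta=0$, $\ |\zeta|\le\min\{1/(2\tau),\,C_0\sqrt B\Lambda\}$, and $\mathbb E[\zeta^2e^{|\zeta|/(2\sqrt B)}]\le C_0$.

2.2 **Weight condition.** $|k|\le2B$, $\ \mathbb E|k|\le C_0$, and $\mathbb Ek\ge1/C_0$.

**Theorem 2.** *For each $\epsilon\in(0,1/2]$ there is $C_1=C_1(\epsilon,C_0,p)$ with the following property. Suppose that Assumption 2 holds and $C_1B\tau^2\Lambda\le1$, and take $x_0=C_1\tau^2\sqrt B\Lambda$. Let $f:\Theta\to[-1,1]$ be a random function with arbitrary dependence on the data, and let $v_\alpha=\mathrm{Cov}_{\mu_\alpha}(f,\eta_\alpha)$. Then*

$$\mathbb E_{\mathbb P}\sum_\alpha k_\alpha\varphi(v_\alpha)\ \ge\ -11\epsilon\,\mathbb E_{\mathbb P}\sum_\alpha|k_\alpha|v_\alpha^2-C_1B\tau^2\Lambda .$$

### B. Application to Binary Hypergraph Model

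Let $\varrho=d_n/s$. In the hypergraph model of [1],

$$X_\alpha\sim\mathrm{Bernoulli}\Big(\varrho+\sqrt{\lambda\varrho(1-\varrho)}\ \eta_\alpha(\theta)\Big).$$

The likelihood ratio of one entry is exactly $1+tS_n$, where $S_n(x)=\sqrt\lambda\,(x-\varrho)/\sqrt{\varrho(1-\varrho)}$. For this model we write

$$D=d_n(1-d_n/s),$$

which equals the effective degree up to a constant factor.

**Theorem 3.** *Let $\mathcal E$ be the hypergraph experiment, with $D\to\infty$, and let $K=K_n\ge1$.*

*(a) Suppose $p\ge3$ and $K\min\{K,\log n\}=o(D)$. Then, for all $0<\lambda_-<\lambda<\lambda_+$,*

$$\Delta_K(\mathcal E,\mathcal G_{\lambda_-})+\Delta_K(\mathcal G_{\lambda_+},\mathcal E)\to0 .$$

*The same holds for $p=2$ if $\theta$ is restricted to $\{\pm1\}^n$.*

*(b) Suppose $p\ge2$ and $\liminf K\min\{K,\log n\}/D>0$. Then, on $\Theta_n=[-1,1]^n$ and for every $\lambda'>0$,*

$$\liminf_{n\to\infty}\Delta_K(\mathcal E,\mathcal G_{\lambda'})>0 .$$

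For $p\ge3$, the critical number of bits is therefore of order $\max\{\sqrt D,\,D/\log n\}$. With that many bits, a rule can point to enough unusually extreme groups of entries to expose the tails of the noise.

## IV. Proof of Main Results

### A. Proof of Theorem 1

By (1), it suffices to fix $\pi$ and $u$ and to prove bounds that do not depend on them. For a centered variable $\xi$ with $\tau|\xi|\le1$ and i.i.d. copies $\xi_\alpha$, let

$$V(\xi)=\mathbb E\max_{a\in A}\sum_\theta\pi(\theta)u_a(\theta)\prod_\alpha(1+\eta_\alpha(\theta)\xi_\alpha).$$

This is the value of any experiment whose entries have likelihood ratio $1+t\xi$. By Assumption 1.2, $|V(\mathcal E)-V(S_n)|\le\delta_n$. The maximum is convex in each $\xi_\alpha$, so $V$ is monotone in the convex order.

#### 1) Reduction to bounded Stein kernels

For bounded centered $\xi$, put $q(x)=\mathbb E[\xi\mathbf 1\{\xi>x\}]$. Call $\xi$ *$B$-regular* if

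$$q(x)\,dx=\kappa(x)\,\mathrm{Law}_\xi(dx)\quad\text{with }0\le\kappa\le B.$$

Writing $\kappa=\kappa(\xi)$, Fubini's theorem gives, for $g\in C^1$,

$$\mathbb E[\xi g(\xi)]=\int qg'=\mathbb E[\kappa g'(\xi)],\qquad \mathbb E\kappa=\mathbb E\xi^2.\tag{4}$$

*The score.* Fix a small $\epsilon_1>0$. Let $w$ be independent of $S_n$, equal to $1$ with probability $1-\epsilon_1$, and uniform on $[0,1]$ otherwise. By Jensen's inequality, $S_n$ lies between $wS_n$ and $wS_n/\mathbb Ew$ in the convex order. Both variables have variance $(1+O(\epsilon_1))\mathbb ES_n^2$.

At $x>0$, the absolutely continuous part of the law of $wS_n$ has density at least $\epsilon_1\mathbb E[S_n^{-1}\mathbf 1\{S_n>x\}]$. Also $q(x)\le b_n^2\,\mathbb E[S_n^{-1}\mathbf 1\{S_n>x\}]$. The case $x<0$ is symmetric. Hence both variables are $(4b_n^2/\epsilon_1)$-regular.

*The Gaussian channel.* For $\lambda'\in\{\lambda_-,\lambda_+\}$, put $a=\sqrt{\lambda'}\,\tau$. Draw $Y$ from the equal mixture of $\mathsf N(\pm a,1)$ and set

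$$\xi=\tau^{-1}\tanh(aY)\,\mathbf 1\{|Y|\le\Lambda\}.$$

Then $|\xi|\le\sqrt{\lambda'}\Lambda$ and $\mathbb E\xi^2\to\lambda'$. Tilting the mixture by $1+t\xi$ gives the density

$$e^{-a^2/2}\big(\cosh(ay)+(t/\tau)\sinh(ay)\mathbf 1\{|y|\le\Lambda\}\big)\ge\tfrac12$$

relative to $\mathsf N(0,1)$. Both this density and that of $\mathsf N(\sqrt{\lambda'}t,1)$ equal $1+\sqrt{\lambda'}ty+O(\tau^2)$ in $L^2$. Their squared Hellinger distance is therefore $O(\tau^4)$, and

$$|V(\mathcal G_{\lambda'})-V(\xi)|\lesssim\sqrt{N\tau^4}=n^{1-p/2}.$$

When $t=\pm\tau$, the two densities coincide on $|y|\le\Lambda$. The error is then smaller than every power of $n$ and is absorbed by $D^{-1/2}$.

Let $\phi$ be the standard normal density. At $x=\xi(y)$ with $0<y<\Lambda$,

$$q(x)=\tau^{-1}e^{-a^2/2}\int_y^\Lambda\sinh(ay')\phi(y')\,dy'\le2\sqrt{\lambda'}e^{-a^2/2}\phi(y).$$

The density of $\xi$ at $x$ is at least $e^{-a^2/2}\phi(y)/\sqrt{\lambda'}$. Thus $\xi$ is $2\lambda'$-regular.

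Choose $\epsilon_1$ small relative to the SNR gaps. Both comparisons in the theorem now reduce to the following statement.

*Let $\xi,\xi'$ be $B$-regular, with $B\ge1$, $B\tau^2\asymp1/D$ and $|\xi|+|\xi'|\lesssim\sqrt B+\Lambda$. Suppose their variances are bounded and $\mathbb E\xi^2-\mathbb E\xi'^2\gtrsim1$. Then*

$$V(\xi')-V(\xi)\lesssim\sqrt{K\min\{K,\Lambda\}\,B\tau^2}.\tag{5}$$

We need one property of regular variables.

**Lemma 4.** *If $\xi$ is $B$-regular and $g\in C^1$, then*

$$\big|\mathbb E[(\kappa-\mathbb E\kappa)g(\xi)]\big|\le6\sqrt B\ \mathbb E[\kappa|g'(\xi)|].$$

*Proof.* The function $q$ is nonincreasing on $[0,\infty)$. Hence, for $x\ge0$,

$$\mathbb E[\kappa\mathbf 1\{\xi>x\}]=\int_x^\infty q\le\sqrt B\,q(x)+B\Pr(\xi>x+\sqrt B)\le2\sqrt B\,q(x).$$

Together with its mirror image, this gives $\mathbb E\kappa\le4\sqrt B\,q(0)$. The variables $\xi_+$ and $\mathbf 1\{\xi>x\}$ are positively correlated, so $q(0)\Pr(\xi>x)\le q(x)$. Therefore

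$$\mathbb E[(\kappa+\mathbb E\kappa)\mathbf 1\{\xi>x\}]\le6\sqrt B\,q(x),$$

and likewise on the negative axis. We may assume $g(0)=0$. Integrating against $|g'(x)|$ proves the claim. ∎

#### 2) Interpolation

Under $\mathbb Q$, take independent copies $\xi_\alpha,\xi'_\alpha$, with kernels $\kappa_\alpha,\kappa'_\alpha$. For $z\in[0,1]$, set

$$\zeta_\alpha=\sqrt{1-z}\,\xi_\alpha+\sqrt z\,\xi'_\alpha,\qquad k_\alpha=\kappa_\alpha-\kappa'_\alpha-\epsilon_0(\kappa_\alpha+\kappa'_\alpha).$$

Here $\epsilon_0\in(0,1/2)$ is a constant small enough that $\mathbb Ek\gtrsim1$.

The bounds on $|\zeta|$ and $k$ in Assumption 2 are immediate, and $\tau|\zeta|=o(1)$ uniformly. For the exponential moment, note that $\zeta$ satisfies the integration by parts formula in (4) with weight $(1-z)\kappa+z\kappa'\le B$. Apply it to $g(x)=x\cosh(x/(2\sqrt B))$, using $\cosh y-1+y\sinh y\le\frac32y^2\cosh y$. This gives

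$$\mathbb E[\zeta g(\zeta)]\le\mathbb E\zeta^2+\tfrac38\,\mathbb E[\zeta g(\zeta)].$$

Thus Assumption 2 holds uniformly in $z$.

With the notation (2) and a parameter $\beta>0$, define

$$W=\frac Z\beta\log\Big(\frac1{|A|}\sum_ae^{\beta\mu(u_a)}\Big),\qquad \rho(a)\propto e^{\beta\mu(u_a)},\qquad\Phi(z)=\mathbb E_{\mathbb Q}W.$$

Since $\mathbb E_{\mathbb Q}Z=1$ and $\log|A|\le K$,

$$V(\xi')-V(\xi)\le\Phi(1)-\Phi(0)+K/\beta.\tag{6}$$

Fix $\alpha$ and let $c_a=\mathrm{Cov}_{\mu_\alpha}(u_a,\eta_\alpha)$. As functions of $x=\zeta_\alpha$,

$$Z=Z_\alpha(1+x\bar\eta_\alpha),\qquad\mu(u_a)=\mu_\alpha(u_a)+\frac{c_ax}{1+x\bar\eta_\alpha}.\tag{7}$$

Differentiating twice gives

$$\partial_x^2W=\beta Z(1+x\bar\eta_\alpha)^{-4}\,\mathrm{Var}_{a\sim\rho}(c_a).$$

Given the data, draw $a,a'$ independently from $\rho$. Put $f=u_a-u_{a'}$ and $v_\alpha=\mathrm{Cov}_{\mu_\alpha}(f,\eta_\alpha)$, so that $|v_\alpha|\le\tau$. Define

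$$\mathcal S=\mathbb E_{\mathbb P}\sum_\alpha(\kappa_\alpha+\kappa'_\alpha)v_\alpha^2 .$$

By (4), for $0<z<1$,

$$\frac4\beta\Phi'(z)=\mathbb E_{\mathbb P}\sum_\alpha\frac{(\kappa'_\alpha-\kappa_\alpha)v_\alpha^2}{(1+\zeta_\alpha\bar\eta_\alpha)^4}\le-\mathbb E_{\mathbb P}\sum_\alpha k_\alpha v_\alpha^2-(\epsilon_0-o(1))\,\mathcal S.\tag{8}$$

#### 3) Small covariances

For any $x_0>0$, write $v^2=\varphi(v)+\varphi_0(v)$, with $\varphi$ as in (3). Then $0\le\varphi_0(v)\le\min\{v^2,2x_0|v|\}$.

Fix all coordinates except $\alpha$, and let $\rho_x$ denote $\rho$ when $\zeta_\alpha=x$. With $a,a',a''$ independent under $\rho_x$, define

$$g(x)=\mathbb E_{\rho_x}\varphi_0(c_a-c_{a'}),\qquad G(x)=\mathbb E_{\rho_x}(c_a-c_{a'})^2.$$

By (7) and the Cauchy–Schwarz inequality,

$$|g'(x)|=\frac{2\beta}{(1+x\bar\eta_\alpha)^2}\Big|\mathbb E_{\rho_x}\big[\varphi_0(c_a-c_{a'})(c_a-c_{a''})\big]\Big|\le16\beta x_0G(x).$$

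Apply Lemma 4 once in $\xi_\alpha$ and once in $\xi'_\alpha$. Since $(\mathbb Ek)\,\mathbb Eg(\zeta)\ge0$, we obtain

$$\mathbb E_{\mathbb Q}[k_\alpha g(\zeta_\alpha)]\ge-C\sqrt B\beta x_0\,\mathbb E_{\mathbb Q}[(\kappa_\alpha+\kappa'_\alpha)G(\zeta_\alpha)].$$

Multiply by $Z_\alpha$, average over the other coordinates, and sum over $\alpha$. We have $Z/Z_\alpha=1+o(1)$, $g\le G$ and $|k_\alpha|\le2(\kappa_\alpha+\kappa'_\alpha)$. Hence

$$\mathbb E_{\mathbb P}\sum_\alpha k_\alpha\varphi_0(v_\alpha)\ge-\big(C\sqrt B\beta x_0+o(1)\big)\,\mathcal S.\tag{9}$$

#### 4) Choice of parameters

Suppose $K\le\Lambda$. Take $x_0=\tau$, so that $\varphi(v_\alpha)=0$, and take $\beta=c/(\tau\sqrt B)$ with $c$ small. Then (8) and (9) give $\Phi'\le0$, and (6) gives (5).

Suppose $K>\Lambda$. Take $\epsilon=\epsilon_0/44$, take $x_0$ from Theorem 2, and set $\beta=\sqrt{K/(B\tau^2\Lambda)}$. Then

$$\sqrt B\beta x_0=C_1\sqrt{K\Lambda B\tau^2}.$$

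We may assume this is smaller than any prescribed constant, since otherwise (5) follows from $0\le V\le1$. In particular, Theorem 2 applies. Combining it with (8) and (9) yields

$$\frac4\beta\Phi'(z)\le\big(22\epsilon+C\sqrt B\beta x_0+o(1)-\epsilon_0\big)\mathcal S+C_1B\tau^2\Lambda\le C_1B\tau^2\Lambda .$$

Now (6) gives (5), which proves Theorem 1. ∎

### B. Proof of Theorem 2

Constants in this subsection may depend on $\epsilon$, $C_0$ and $p$. Write $\omega_\alpha=(\zeta_\alpha,k_\alpha)$. Given $\omega$ and $f$, draw independent replicas $\theta^1,\dots,\theta^j$ from $\mu$, where

$$j=\big\lceil c_1/(B\tau^2\Lambda)\big\rceil .$$

We choose $c_1$ small and then $C_1\ge1/c_1$ large, so that $j\le2c_1/(B\tau^2\Lambda)$. This number of replicas reveals little about any one $\omega_\alpha$, yet it suffices to locate all covariances above $x_0$. We will use the bound

$$|\mu/\mu_\alpha-1|\le4\tau|\zeta_\alpha|.\tag{10}$$

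#### 1) Small tilts preserve the positive drift

Let $\delta=1/(4C_0^2)$, and suppose that a function $\psi$ of $\zeta$ satisfies $|\psi|\le\delta|\zeta|/\sqrt B$. Under $\mathbb Q$, Assumption 2 gives

$$\|e^\psi-1\|_2^2\le C_0\delta^2/B,\qquad\|k\|_2^2\le2BC_0 .$$

Consequently,

$$\mathbb E[ke^\psi]\ge\frac1{2C_0},\qquad\mathbb E[k^2e^\psi]\le4BC_0,\qquad\mathbb Ee^\psi\le2 .$$

Put $c=1/(16C_0^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\frac{\mathbb E[e^{-ck/B}e^\psi]}{\mathbb Ee^\psi}\le1-\frac{c}{8C_0B}.\tag{11}$$

#### 2) Conditioning on the replicas

The joint density of the data and the replicas is $Z\prod_i\mu(\theta^i)$. Given the replicas and all other coordinates, $\omega_\alpha$ therefore has density proportional to $e^\psi$ relative to $\mathbb Q$, where

$$\psi=\log(1+\zeta_\alpha\bar\eta_\alpha)+\sum_{i=1}^j\log\frac{1+\zeta_\alpha\eta_\alpha(\theta^i)}{1+\zeta_\alpha\bar\eta_\alpha}.$$

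Let $R_\alpha=\sum_i(\eta_\alpha(\theta^i)-\bar\eta_\alpha)$, which is a function of the conditioning variables. Then

$$|\psi|\le|\zeta_\alpha|\big(2\tau+|R_\alpha|+2j\tau^2|\zeta_\alpha|\big),\qquad j\tau^2|\zeta_\alpha|\le2c_1C_0/\sqrt B .$$

For $c_1$ small and $C_1$ large, (11) applies on the event $\Omega_\alpha=\{|R_\alpha|\le\delta/(2\sqrt B)\}$.

Given the data, $R_\alpha$ is a sum of $j$ independent terms, each in an interval of length $2\tau$. By (10), its mean has absolute value at most $4j\tau^2|\zeta_\alpha|\le\delta/(4\sqrt B)$. Hoeffding's inequality gives

$$\mathbb P(\Omega_\alpha^c)\le2e^{-\delta^2\Lambda/(64c_1)}\le2N^{-3}$$

when $c_1$ is small.

Order the indices, and let $\mathcal F_\alpha$ be generated by the replicas and the coordinates preceding $\alpha$. By the tower property,

$$\mathbb E_{\mathbb P}[e^{-ck_\alpha/B}\mid\mathcal F_\alpha]\le1-\frac c{8C_0B}+3\,\mathbb P(\Omega_\alpha^c\mid\mathcal F_\alpha).$$

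Let $I_\alpha$ be the indicator that the left side is at most $1$. Markov's inequality gives $\mathbb P(I_\alpha=0)\lesssim BN^{-3}\le N^{-2}$. Hence all the $I_\alpha$ equal $1$, except with probability $O(1/N)$.

Each $I_\alpha$ is $\mathcal F_\alpha$-measurable. Let $U\subset[n]^p$ be any set determined by the replicas. Successive conditioning shows that $\exp(-(c/B)\sum_{\alpha\in U}I_\alpha k_\alpha)$ has conditional mean at most $1$. Thus

$$\mathbb P\Big(\sum_{\alpha\in U}I_\alpha k_\alpha<-By/c\ \Big|\ \theta^1,\dots,\theta^j\Big)\le e^{-y},\qquad y\ge0.\tag{12}$$

#### 3) An ellipsoid determined by the replicas

Define

$$\hat v_\alpha=\frac1j\sum_{i=1}^j\big(f(\theta^i)-\mu(f)\big)\eta_\alpha(\theta^i).$$

Given $\omega$ and $f$, its mean is $\mathrm{Cov}_\mu(f,\eta_\alpha)$. By (10), this differs from $v_\alpha$ by $O(\tau^2\sqrt B\Lambda)$. By Hoeffding's inequality, all $N$ fluctuations are $O(\tau\sqrt{\Lambda/j})=O(\tau^2\sqrt B\Lambda)$, except with probability $O(1/N)$. For large $C_1$, outside that event,

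$$\|v-\hat v\|_\infty\le\epsilon x_0/2.\tag{13}$$

The vector $\hat v$ lies in the image $\mathcal T$ of the Euclidean unit ball of $\mathbb R^j$ under the matrix

$$\Gamma=\big(2\eta_\alpha(\theta^i)/\sqrt j\big)_{\alpha,i}.$$

This ellipsoid depends only on the replicas. Let $e_i$ be the smallest $\ell_\infty$ radius at which $2^{2^i}$ balls cover $\mathcal T$, with a single ball for $i=0$. We use two standard results.

- The ellipsoid theorem [19, §4.1] gives nested partitions $(\mathcal A_i)_{i\ge0}$ of $\mathcal T$, with $|\mathcal A_i|\le2^{2^i}$, such that
$$\sup_{w\in\mathcal T}\sum_i2^ir_i(w)^2\lesssim\sup_i2^ie_i^2 .$$
Here $r_i(w)$ is the $\ell_\infty$ diameter of the cell of $\mathcal A_i$ containing $w$.
- The dual Sudakov inequality [21, §3.3] gives $\sup_i2^{i/2}e_i\lesssim\mathbb E\|\Gamma\gamma\|_\infty$, where $\gamma$ is a standard Gaussian vector.

The rows of $\Gamma$ have norm at most $2\tau$, so

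$$\sup_{w\in\mathcal T}\sum_{i\ge0}2^ir_i(w)^2\lesssim\tau^2\Lambda.\tag{14}$$

Choose one representative in each cell, using only the replicas. A representative $w$ has at most $N+1$ distinct level sets $\{\alpha:|w_\alpha|>x\}$. Apply (12) with $y=2^i+2\log N$ and take a union bound. Except with probability $O(1/N)$,

$$\sum_{\alpha\in U}k_\alpha\ge-CB(2^i+\Lambda)\tag{15}$$

for every $i$ and every level set $U$ of a representative of $\mathcal A_i$.

#### 4) Integration over level sets

Assume (13) and (15). For $x\in[x_0,\tau]$, let $i(x)$ be the least $i$ with $r_i(\hat v)\le\epsilon x/2$. The corresponding representative $w$ satisfies $\|v-w\|_\infty\le\epsilon x$. Its level set at $x$ can differ from that of $v$ only where $\big||v_\alpha|-x\big|\le\epsilon x$. Therefore

$$\sum_\alpha k_\alpha\mathbf 1\{|v_\alpha|>x\}\ge-CB(2^{i(x)}+\Lambda)-\sum_\alpha|k_\alpha|\,\mathbf 1\big\{\big||v_\alpha|-x\big|\le\epsilon x\big\}.$$

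Integrate over $[x_0,\tau]$ against $\varphi'(x)$, which lies in $[0,3x]$. The left side becomes $\sum_\alpha k_\alpha\varphi(v_\alpha)$. Each indicator on the right integrates to at most

$$\tfrac32v_\alpha^2\big[(1-\epsilon)^{-2}-(1+\epsilon)^{-2}\big]\le11\epsilon v_\alpha^2 .$$

If $i(x)=i\ge1$, then $x<2r_{i-1}(\hat v)/\epsilon$. Hence, by (14),

$$\int_{x_0}^\tau(2^{i(x)}+\Lambda)\,x\,dx\lesssim\tau^2\Lambda+\epsilon^{-2}\sum_{i\ge1}2^ir_{i-1}(\hat v)^2\lesssim\tau^2\Lambda .$$

This gives the required inequality pointwise, outside an event of probability $O(1/N)$. On that event the sum is at least $-2BN\tau^2$, which contributes $O(B\tau^2)$ in expectation. ∎

### C. Proof of Theorem 3

Part (a) is Theorem 1 with $\delta_n=0$ and $b_n^2=\max\{1,\lambda\}\,s/D$. For part (b), the hypothesis gives $K\ge c_0\max\{\sqrt D,D/\Lambda\}$ for some $c_0>0$. Constants below may depend on $c_0$.

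#### 1) A selection problem

Put $M=8\lambda/\lambda'$, and let $c>0$ be a small constant. We construct a prior together with $J$ *classes*, each containing $e^L$ *candidates*. A candidate $g$ has a random sign $\chi_g$ and its own *cell* of $m$ entries, on which $\eta_\alpha=\tau\chi_g$. The cells are disjoint, and the parameters satisfy

$$L\gtrsim\min\{\Lambda,\sqrt{cD}\},\qquad m=(1+o(1))\frac{Ls}{MD},\qquad\frac{cD}{2L^2}\le J\le\frac{cD}{L^2}.\tag{16}$$

The first implicit constant does not depend on $c$.

An action selects one candidate from each class. The logarithm of the number of actions is $JL\lesssim cD/\Lambda+\sqrt{cD}$. For small $c$, there are thus at most $2^K$ actions.

Let $\varsigma=-1$ if $\varrho\le1/2$, and $\varsigma=1$ otherwise. Then $\varsigma S_n\le2\tau\sqrt{\lambda D}$. The payoff is

$$T=\frac{\varsigma}{\sqrt J}\sum_{g\text{ selected}}\chi_g .$$

Write $S_\alpha=S_n(X_\alpha)$ in $\mathcal E$, and $S_\alpha=\sqrt{\lambda'}Y_\alpha$ in $\mathcal G_{\lambda'}$. Define

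$$y_g=\tau\sum_{\alpha\in\text{cell }g}S_\alpha,\qquad y_*=\frac{2\sqrt\lambda\,L}{M\sqrt D}\asymp J^{-1/2}.$$

In the hypergraph model, deterministically,

$$\varsigma y_g\le2\tau^2m\sqrt{\lambda D}=(1+o(1))\,y_*.\tag{17}$$

In the Gaussian model at $\theta=0$, the $y_g$ are independent $\mathsf N(0,\lambda'\tau^2m)$ variables. Since $L\to\infty$ and $\sqrt{2\lambda'\tau^2mL}\sim2y_*$, each class $\mathcal C$ satisfies

$$\max_{g\in\mathcal C}\varsigma y_g\,/\,y_*\to2\quad\text{in }L^1.\tag{18}$$

We will prove the following two claims.

1. In both models, $\mathbb ET^2\lesssim1$ uniformly over all rules.
2. The optimal value of $\mathbb ET$ is at most $(1+o(1))\sqrt Jy_*$ in $\mathcal E$, and at least $(3/2-o(1))\sqrt Jy_*$ in $\mathcal G_{\lambda'}$.

These claims imply part (b). Clipping $T$ to $[-R,R]$ changes its mean by at most $\mathbb ET^2/R$. A large constant $R$ therefore preserves a constant gap between the optimal values. Rescale the clipped payoff to $[0,1]$ and apply (1).

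Both constructions use a consequence of Bernstein's inequality. Consider $O(e^L)$ variables $y$, each with mean and variance $O(L/D)$. Suppose each is either Gaussian or a sum of independent terms bounded by $O(D^{-1/2})$. Then

$$\mathbb E\max y^2\lesssim L^2/D\asymp1/J.\tag{19}$$

#### 2) Small degree: $D\le n^{1/4}$

Set

$$e^L=\big\lfloor\exp\min\{\Lambda/8,\sqrt{cD}\}\big\rfloor,\qquad J=\lfloor cD/L^2\rfloor .$$

The candidates are $Je^L\le n^{3/8}$ vertices, with independent uniform signs $\theta_g=\chi_g$. Set $\theta_i=1$ on $\ell$ further vertices, and $\theta_i=0$ elsewhere. The cell of $g$ consists of the indices with one coordinate equal to $g$ and all others among these $\ell$ vertices. Thus $m=p\ell^{p-1}$. The target value of $m$ in (16) diverges and is $o(s)$, so it is attained with $\ell=o(n)$.

At most $p^2n^{p-5/4}$ indices have candidates in two or more positions. Replace these observations by their $\theta=0$ versions. This changes either experiment by $O(\tau^2n^{p-5/4})=o(1)$ in squared Hellinger distance. Values of bounded utilities change by $o(1)$, so it suffices to prove the claims for the modified experiments.

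The signs are now independent under the posterior, with means $\tanh\tilde y_g$. In the Gaussian model, $\tilde y_g=y_g$. In the hypergraph model,

$$\tilde y_g=\sum_{\alpha\in\text{cell }g}\operatorname{artanh}(\tau S_\alpha).$$

Given the signs, each summand has mean and variance $O(\tau^2)$, and is bounded by $O(D^{-1/2})$. So (19) applies in both models, and

$$\mathbb ET^2\le1+\sum_{\mathcal C}\mathbb E\max_{g\in\mathcal C}\tilde y_g^2\lesssim1 .$$

The optimal mean payoff is $\sqrt J\,\mathbb E\tanh(\max_{g\in\mathcal C}\varsigma\tilde y_g)$. In the hypergraph model, (17) also holds for $\tilde y_g$, which gives the upper bound in Claim 2.

In the Gaussian model, the signal shifts each $y_g$ by $O(L/D)=o(y_*)$. By (18), the optimal mean payoff is $\sqrt J(\tanh(2y_*)+o(y_*))$. For small $c$ we have $2y_*\le1$, so $\tanh(2y_*)\ge3y_*/2$. This proves Claim 2.

#### 3) Large degree: $D>n^{1/4}$

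Set $h=\lfloor D^{1/(5p^2)}\rfloor$ and $e^L=h^p$, so that $L\asymp\Lambda$. Let $r$ be the largest integer with $J=\binom rp\le cD/L^2$. Then

$$J\asymp r^p,\qquad h^{4p+1}/r\to0.\tag{20}$$

Take $r$ *bundles*, each consisting of $h$ *blocks* of $\ell$ vertices, where $m=p!\,\ell^p$ satisfies (16). Since $(r\ell)^p\asymp Jm\lesssim s$, this uses $O(hs^{1/p})=o(n)$ vertices. On block $i$, let $\theta$ equal an independent uniform sign $\sigma_i$. Set $\theta=0$ elsewhere.

For a set $U$ of blocks, write $\chi_U=\prod_{i\in U}\sigma_i$. Each set $g$ of $p$ blocks has a cell, namely the indices with one coordinate in each of its blocks. This defines $y_g$. A class is a set of $p$ bundles, and its candidates are the $h^p$ ways to choose one block from each.

Let $F_U$ be the prior average of $\chi_U$ times the likelihood ratio relative to $\theta=0$. Write $\mathbb E_0$ for expectation at $\theta=0$. If $U$ is chosen from the data, then $\mathbb E\chi_U=\mathbb E_0F_U$.

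**Lemma 5.** *In both models, for $1\le|U|\le2p$,*

$$F_U=\sum_{\mathcal P}\prod_{g\in\mathcal P}y_g+R_U,\qquad(\mathbb E_0R_U^2)^{1/2}\lesssim r^{-|U|/2}(h/r)^{1/4}.$$

*The sum is over partitions $\mathcal P$ of $U$ into sets of size $p$, and is empty if $p$ does not divide $|U|$.*

*Proof.* Expand $F_U=\sum_jF_U^{(j)}$ orthogonally by degree. Use products of distinct scores in $\mathcal E$, and Hermite polynomials in $\mathcal G_{\lambda'}$. Let $\bar\lambda$ be the SNR of the model. Then

$$\mathbb E_0(F_U^{(j)})^2\le\frac{\bar\lambda^j}{j!}\sum_{\alpha_1,\dots,\alpha_j}\big(\mathbb E_\sigma[\chi_U\eta_{\alpha_1}\cdots\eta_{\alpha_j}]\big)^2=\frac1{j!}\mathbb E_\sigma[\chi_UQ^j],$$

where $Q=\bar\lambda\tau^2\ell^p(\sum_{i=1}^{rh}\sigma_i)^p$. The inequality is an equality in the Gaussian model. In the hypergraph model it only adds the terms with repeated indices. The identity follows by introducing two independent sign vectors and taking their coordinatewise product.

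We have $\tau^2\ell^p\lesssim r^{-p}$. The moment $\mathbb E_\sigma[\chi_U(\sum_i\sigma_i)^{pj}]$ counts sequences of $pj$ blocks in which exactly the members of $U$ occur an odd number of times. It vanishes if $pj<|U|$. For fixed $j$, it is otherwise $O((rh)^{(pj-|U|)/2})$. Thus, for $j<10$,

$$\mathbb E_0(F_U^{(j)})^2\lesssim r^{-|U|}(h/r)^{(pj-|U|)/2}.$$

A term with $pj=|U|$ is exactly the displayed sum over partitions. Terms with $pj>|U|$ satisfy the required remainder bound.

For the tail, observe that

$$|Q|\lesssim\frac{h^{p-1}}r\cdot\frac{(\sum_i\sigma_i)^2}{rh}.$$

By (20), $\mathbb Ee^{2|Q|}\lesssim1$. Khintchine's inequality gives $\|Q\|_{20}\lesssim(h/r)^{p/2}$. The terms with $j\ge10$ therefore have total squared norm at most

$$\mathbb E|Q|^{10}e^{|Q|}\lesssim(h/r)^{5p}\le r^{-2p-1},$$

where we used $h\le\sqrt r$. This completes the bound. ∎

The optimal mean payoff is $J^{-1/2}\sum_{\mathcal C}\mathbb E_0\max_{g\in\mathcal C}\varsigma F_g$. By Lemma 5, $F_g=y_g+R_g$. By (20),

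$$\mathbb E_0\max_{g\in\mathcal C}|R_g|\lesssim h^{p/2}r^{-p/2}(h/r)^{1/4}=o(y_*).$$

Claim 2 now follows from (17) and (18).

For Claim 1, every rule satisfies

$$\mathbb ET^2\le1+\frac1J\sum_{\mathcal C\ne\mathcal C'}\mathbb E_0\max_{g\in\mathcal C,\ g'\in\mathcal C'}|F_{g\triangle g'}|.\tag{21}$$

Suppose $\mathcal C$ and $\mathcal C'$ share $i<p$ bundles. Then $U=g\triangle g'$ satisfies $2(p-i)\le|U|\le2p$. There are $h^{2p}$ pairs $(g,g')$, so the expected maximum of the remainders is

$$O\big(h^pr^{-(p-i)}(h/r)^{1/4}\big)=o(r^{-(p-i)}).$$

The partition terms occur only for $|U|\in\{p,2p\}$, and they involve only the $O(h^p)$ cells within these bundles. By (19), the expected maximum of those with a given $|U|$ is $O(r^{-|U|/2})=O(r^{-(p-i)})$.

Each class shares exactly $i$ bundles with $O(r^{p-i})$ other classes. Hence (21) is bounded by a constant. This proves Claim 1 and completes the proof of Theorem 3. ∎

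## V. Conclusion and Future Work

For $p\ge3$, a hypergraph and its Gaussian surrogate can imitate each other's $K$-bit procedures, with arbitrarily small SNR slack, exactly when $K\min\{K,\log n\}=o(D)$. The same condition suffices for every channel satisfying Assumption 1. For fixed smooth channels it includes estimation of the whole signal.

The simulating rule comes from the randomization criterion and need not be efficient. It is open whether efficient procedures can be transferred efficiently in the same range. Two other open problems are to find the optimal SNR loss above the threshold, and to treat matrices with general signal amplitudes, where the second-order term of the likelihood no longer vanishes.
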